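\documentclass[manuscript,nonacm]{acmart}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bed}{$\lambda$\texttt{BED}}
\newcommand{\med}{\texttt{MED}}

\begin{document}

\title{Tight Asymptotic Limits on Peak-Aware Energy Scheduling with Gaussian Forecast Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Hajiesmaili, and Li analyze learning-assisted peak-aware energy scheduling under perfect and under arbitrary predictions, and test it on forecasts with independent Gaussian errors. We determine how well any algorithm can do with such forecasts. Consider a billing cycle of $T$ slots, a fast generator whose capacity does not bind, bounded demand with at least $\ln^2T$ levels, and a fixed, known noise level. Let the peak charge equal the extra cost of $k$ slots of local generation, where $k\to\infty$ and $T\ge2k$. We prove that the optimal regret, in units of the largest peak charge, is $\Theta(\min\{1,c\})$, where $c=\ln(T/k)\ln\ln T/\ln T$. If $T/k\to\infty$, it is $(1+o(1))g(c)/e$ for an explicit function $g$ defined by an elliptic integral. In particular, for $k=T^\alpha$ with $1/2<\alpha<1$, forecasts make the regret polynomially small for binary demand, but are asymptotically worthless for general demand. For fixed $T/k$, with demands and prices bounded away from zero, the optimal competitive ratio is $1+\Theta(\ln\ln T/\ln T)$.
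\end{abstract}

\maketitle

\section{Introduction}

A large electricity customer pays for the energy it draws and for its highest draw in the billing cycle. An on-site generator lowers the second charge at the price of more expensive energy. Deciding online how much to generate is the peak-aware energy generation scheduling problem. Zhang et al.~\cite{zhang} found its optimal competitive ratios by cutting the demand into horizontal layers, each of which is a rent-or-buy problem.

Lee, Hajiesmaili, and Li~\cite{lee} added predictions, in the framework of~\cite{lv,psk}. For a single layer, their algorithms reduce the forecasts to one bit, which says whether the layer is worth its peak charge. The algorithms are \emph{consistent} (nearly optimal if the bit is right) and \emph{robust} (competitive if it is wrong). General demand is handled layer by layer. In the experiments of~\cite{lee}, the forecasts are the true prices and demands plus Gaussian noise in every slot.

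This noise looks harmless. It is unbiased, and a billing cycle has many slots over which to average it. For binary demand the errors do average out. We show that for general demand they average out very slowly or not at all, whatever the algorithm does. The same analysis gives the best possible guarantee.

\subsubsection*{Summary of contributions:}
We assume a fast generator that can cover the whole demand, independent errors of known variance, and at least $\ln^2T$ demand levels, where $T$ is the number of slots. Let $k\to\infty$ be the break-even number of slots, and let $M=T/k\ge2$. Regret is the expected excess over the offline optimum, in units of the largest peak charge. Regret $1/e$ is achievable without forecasts. For a fixed noise level, put $L\sim\ln T/\ln\ln T$.

First, every randomized algorithm has regret $\Omega(\min\{1,\ln M/L\})$ (Theorem~\ref{thm:lower}). If $M\to\infty$, its regret is at least $(1-o(1))g(\ln M/L)/e$, where
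\begin{equation}\label{eq:g}
g(c)=\sup\{b-a:\ 0<a<b<1,\ I(a,b)\le c\},\qquad
I(a,b)=\int_a^b\sqrt{\frac{b-x}{x(x-a)(1-x)}}\,dx .
\end{equation}

Second, we give an algorithm that matches both bounds, including the leading constant of the second (Theorem~\ref{thm:upper}). The formula has a simple reading. The forecasts settle all layers outside a band of width $g(\ln M/L)$, and each layer in the band costs $1/e$.

Last, we draw two consequences. If $k=T^\alpha$ for a fixed $\alpha\in(0,1)$, the forecasts do not improve on $1/e$ in the limit, although for binary demand they give regret $O(T^{1/2-\alpha})$ (Corollary~\ref{cor:useless}). If $M$ is fixed and demands and prices are bounded away from zero, the optimal competitive ratio is $1+\Theta(\ln\ln T/\ln T)$. The deterministic algorithm of~\cite{lee} attains this order when its bits are computed by our method (Corollary~\ref{cor:ratio}).

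\section{Problem Formulation and Existing Results}

\subsubsection*{Problem statement:}
In slot $t\in\{1,\dots,T\}$ the algorithm sees a grid price $p(t)\in[p^{\min},p_g]$ and a demand $d(t)\in[0,1]$. It then chooses local generation $u(t)\ge0$ and grid energy $v(t)\ge0$ with $u(t)+v(t)\ge d(t)$. Its cost is
\[
\sum_t p(t)v(t)+p_m\max_tv(t)+p_g\sum_tu(t).
\]
The generator has capacity at least $1$ and no ramp constraint. Demands are either arbitrary reals or multiples of $1/N$. The latter is the integer model of~\cite{lee} with $N$ layers. Define
\[
\beta=\frac{p^{\min}}{p_g}<1,\qquad k=\frac{p_m}{p_g-p^{\min}},\qquad M=\frac Tk,\qquad w(t)=\frac{p_g-p(t)}{p_m}\in[0,1/k].
\]

An adversary fixes the input. Before the first slot, the algorithm receives all the forecasts
\[
\hat d(t)=d(t)+sZ_t,\qquad \hat p(t)=p(t)+r\,(p_g-p^{\min})Z'_t,
\]
where the $Z_t,Z_t'$ are independent standard Gaussians. All parameters, including $s$ and $r$, are known. Up to treating the noise scales as known constants, this is the experimental model of~\cite{lee}, which has $s=1/2$. We study
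\[
\Reg=\inf_{\text{randomized algorithms}}\ \sup_{p,d}\ \frac{\E[\ALG]-\OPT}{p_m},
\]
where the expectation is over the noise and the algorithm's coins.

Limits are taken as $T\to\infty$, and parameters may depend on $T$. The standing assumptions are
\begin{equation}\tag{A}\label{A}
k\to\infty,\quad M\ge2,\quad s^2\ln T\to\infty,\quad 1+s+r=T^{o(1)},\quad N\ge\ln^2T\ \text{ (or real demands)}.
\end{equation}
They allow any fixed $s>0$ and $r\ge0$. Put
\[
L=\frac{\ln T}{\ln(s^2\ln T)} .
\]
Then \eqref{A} implies
\begin{equation}\label{eq:L}
L\to\infty,\qquad L=o(\ln T),\qquad s^2L\to\infty,\qquad L\ln(s^2L)\sim\ln T .
\end{equation}

\subsubsection*{Summary of prior work:}
Without forecasts, the optimal deterministic and randomized competitive ratios are $2-\beta$ and $e/(e-1+\beta)$~\cite{zhang}.

\smallskip\noindent\emph{Layering.}
We use the decomposition of~\cite{zhang} in continuous form. Let $\delta_x$ be the unit mass at $x$, and set
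\[
\mu=\sum_tw(t)\,\delta_{d(t)},\qquad \sigma(y)=\mu((y,1]),\qquad B=\sum_tp(t)d(t).
\]
The mass of $\mu$ is at most $M$. If layer $y$ switches to the grid at time $\tau\in\{1,\dots,T,\infty\}$, its normalized cost is
\[
c_y(\tau)=\ind[\tau\le T]+\sum_{t<\tau}w(t)\ind[d(t)>y]\ \ge\ \min\{1,\sigma(y)\}.
\]
We call the difference of the two sides the \emph{regret of layer $y$}.

\begin{proposition}\label{prop:layers}
Any feasible schedule costs at least $B+p_m\int_0^1c_y(\tau_y)\,dy$, where $\tau_y=\min\{t:v(t)>y\}$. Conversely, any measurable family of online switching times $\tau_y$ gives an online schedule of at most this cost. In particular, $\OPT=B+p_m\int_0^1\min\{1,\sigma(y)\}\,dy$.
\end{proposition}
\begin{proof}
The cost is at least $B+p_m[\max_tv(t)+\sum_tw(t)(d(t)-v(t))^+]$. Also $(d(t)-v(t))^+\ge\int_0^1\ind[d(t)>y,\ t<\tau_y]\,dy$, which gives the first claim. For the converse, let $v(t)$ be the length of $\{y\in[0,d(t)):\tau_y\le t\}$ and let $u(t)=d(t)-v(t)$. The peak is then at most the length of $\{y:\tau_y\le T\}$. Offline, each layer takes the better of $\tau_y=1$ and $\tau_y=\infty$.
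\end{proof}

\noindent\emph{Learning-assisted algorithms.}
On one layer, \bed~\cite{lee} switches when the accumulated weight reaches $\lambda$ if the prediction says $\sigma>1$, and $1/\lambda$ otherwise. For $\lambda\in(0,1)$ its ratio is at most $1+(1-\beta)/\lambda$ always, and at most $1+\lambda$ if the prediction is right~\cite[Theorem~1]{lee}. Later work studies the optimality of such trade-offs for ski rental~\cite{wz} and for peak-aware scheduling~\cite{lee21}, and extends them to peak-aware trading~\cite{bibbens}. Ski rental has also been studied with distributional predictions~\cite{cui} and stochastic signals~\cite{cardas}, and stochastic forecast errors appear in online convex optimization~\cite{chen}. We know of no earlier lower bound for multi-level peak-aware scheduling under per-slot noise. Consistency--robustness lower bounds do not supply one, because their adversary chooses the prediction errors.

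\smallskip\noindent\emph{Tools from other areas.}
Moment matching and Hermite estimators come from the estimation of nonsmooth functionals~\cite{lns,cailow} and of Gaussian mixtures~\cite{wuyang}. The order $\ln\ln T/\ln T$ is known as the minimax rate of Wasserstein deconvolution on an interval~\cite{rw}, and Carpentier et al.~\cite{cdrv} use extremal polynomials to estimate the smallest of many Gaussian means. These are the closest results to ours. They bound estimation error, and a large estimation error need not cause regret, particularly for an algorithm that sees all past demands exactly. One-shot regret under moment information is studied in~\cite{pr}. Our polynomial estimates use classical potential theory on several intervals~\cite{fuchs,st} and the idea of fast decreasing polynomials~\cite{it}. What we add is the online lower bound, the dependence on $M$, and the sharp constant.

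\section{Optimal Use of Noisy Forecasts}

We first record some properties of $g$. With $\Delta=b-a$ and $\phi(x)=(x(1-x))^{-1/2}\ge2$,
\[
I(a,b)=\Delta\int_0^1\sqrt{(1-z)/z}\;\phi(a+\Delta z)\,dz\ \ge\ \pi\Delta ,
\]
and $I/\Delta\to\pi$ as $a,b\to1/2$. Contracting $[a,b]$ toward $1/2$ by a factor $\theta\le1$ does not increase the integrand. Also $I$ is always finite, and it tends to infinity as $\Delta\to1$ by Fatou's lemma. Hence $g$ is nondecreasing, $g<1$, and
\begin{equation}\label{eq:gprop}
g(\theta c)\ge\theta g(c),\qquad g(c)=\Theta(\min\{1,c\}),\qquad g(c)\sim c/\pi\ \ (c\to0),\qquad g(c)\to1\ \ (c\to\infty).
\end{equation}

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
Assume \eqref{A}. There is an absolute constant $c_0>0$ such that $\Reg\ge c_0\min\{1,\ln M/L\}$ for all large $T$. If moreover $M\to\infty$, then
\[
\Reg\ge\frac{1-o(1)}e\;g\!\left(\frac{\ln M}L\right).
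\]
\end{theorem}

\noindent\textbf{Remarks.} (1) No robustness is required of the algorithm. (2) The hard inputs have the constant price $p^{\min}$, so exact price forecasts do not help.

\smallskip\noindent\emph{Sketch of the proof of Theorem~\ref{thm:lower}:}
We construct a busy and a quiet distribution of demand whose first $(1+\eta)L$ moments agree. Under the busy one, the layers in a band of width about $g(\ln M/L)$ are worth their peak charge. Under the quiet one, they are hardly used. The rare high demands of the busy distribution are masked by adjusting its frequent low demands, and $I(a,b)$ measures how much low-demand mass this takes. The input is busy until a random time and quiet afterwards. The forecasts do not reveal that time, and the past shows only that it has not yet come. Each layer in the band therefore faces ski rental without advice. Appendix~\ref{app:lower} gives the full proof.

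\subsection{\med: A Matching Algorithm}

Our algorithm, moment-based economic dispatching (\med), estimates the moments of $\mu$. Let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal for the standard Gaussian, and put
\[
\hat\mu_j=\sum_t\frac{p_g-\hat p(t)}{p_m}\;s^j\,\mathrm{He}_j\big(\hat d(t)/s\big).
\]
The statistic $\hat\sigma$ of~\cite{lee} is $\hat\mu_1$. Fix $\eta\in(0,1/10]$, let $\Lambda=\Lambda(\eta)$ be the constant in Lemma~\ref{lem:step}, and set
\[
n=\lfloor(1-\eta)L\rfloor,\qquad W=\frac1{1-3\eta}\;g\!\left(\frac{\ln M}{(1-\eta)n}\right)+\frac\Lambda n .
\]
A \emph{candidate} is a nonnegative measure on $[0,1]$ of mass at most $M$ whose $j$th moment is within $T^{-\eta/4}$ of $\hat\mu_j$ for $0\le j\le n$. To \emph{hedge} a layer is to switch it at the first slot at which its accumulated weight exceeds $\zeta$, where $\Pr[\zeta\le x]=e^{x-1}$ for $x\in[0,1]$. This is the exponential rule of~\cite{karlin} with an atom added at zero.

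\begin{algorithm}[h]
\caption{\med}
\begin{algorithmic}
\STATE If $W\ge1$, hedge every layer and skip the remaining steps.
\STATE Let $\hat y$ be the least $y\in[0,1]$ such that some candidate $\mu'$ has $\mu'((y,1])\le1$. If there is no candidate, let $\hat y=0$.
\STATE Switch the layers $y<\hat y$ in the first slot.
\STATE Hedge the layers $\hat y\le y<\hat y+W$.
\STATE Never switch the layers $y\ge\hat y+W$.
\end{algorithmic}
\end{algorithm}

The least $y$ exists because the set of candidates is weakly compact.

\begin{theorem}\label{thm:upper}
Assume \eqref{A}. For large $T$, the regret of \med\ on every input is at most
\[
\frac{1+O(\eta)}e\;g\!\left(\frac{\ln M}L\right)+O_\eta\!\left(\frac1L\right).
\]
Consequently $\Reg=\Theta(\min\{1,\ln M/L\})$, and $\Reg=(1+o(1))\,g(\ln M/L)/e$ if $M\to\infty$.
\end{theorem}

\noindent\textbf{Remarks.} (1) Suppose $s$ is fixed, $M\to\infty$, and $\ln M=o(L)$. Then
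\[
\Reg\sim\frac{\ln M\,\ln\ln T}{\pi e\,\ln T}.
\]
(2) For fixed $s$ and $M\to\infty$, the leading term does not depend on $s$. Making the forecasts a constant factor more accurate changes only lower-order terms.

\smallskip\noindent\emph{Sketch of the proof of Theorem~\ref{thm:upper}:}
With high probability $\mu$ is a candidate, so the layers below $\hat y$ are served optimally. To control the layers above $\hat y+W$, we compare $\mu$ with the candidate that defines $\hat y$. We integrate against both measures a monotone polynomial that rises from below $1/M$ to nearly $1$ across the band. The steepest possible rise is governed by the same integral $I(a,b)$, which is why the bounds meet. Appendix~\ref{app:upper} gives the full proof.

\section{Consequences for Learning-Assisted Scheduling}

\subsubsection*{The impact of the number of layers:}
Layering preserves competitive ratios, but it does not preserve the value of a forecast.

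\begin{corollary}\label{cor:useless}
Let $k=\Theta(T^\alpha)$ for a fixed $\alpha\in(0,1)$.
\begin{enumerate}
\item Under \eqref{A}, $\Reg\to1/e$. Regret $1/e$ is achievable without forecasts.
\item With the same noise and demands in $\{0,1\}$, the optimal regret is at most $T^{1/2-\alpha+o(1)}$.
\item If instead $s^2\ln T\to0$ and $r=0$, then $\Reg\to0$ for general demand.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Here $\ln M/L\sim(1-\alpha)\ln(s^2\ln T)\to\infty$. Apply Theorem~\ref{thm:lower} and \eqref{eq:gprop}. Hedging every layer has regret at most $1/e$ by Lemma~\ref{lem:hedge}.

(2) All layers in $[0,1)$ have the same $\sigma$. Its estimate $\hat\mu_1$ is unbiased, with variance at most $(1+r^2)(1+s^2)T/k^2$. Switch at once if $\hat\mu_1>1$, and never otherwise. The regret is at most $|\hat\mu_1-\sigma|$.

(3) With probability $1-O(T^{-3})$, every demand error is at most $h=3s\sqrt{\ln T}$. Then the value of $\min\{y\ge0:\sigma(y)\le1\}$ computed from the forecasts is within $h$ of the true value. Hedge the layers within $h$ of it, switch the lower ones at once, and never switch the higher ones. The regret is at most $2h/e+O((1+M)T^{-3})$.
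\end{proof}

In this regime, therefore, the errors do not average out. The critical noise level is $s\asymp1/\sqrt{\ln T}$, at which the \emph{largest} of the $T$ errors is comparable to the demand range.

\subsubsection*{The impact of the hyperparameter $\lambda$:}
Call $\sup_{p,d}\E[\ALG]/\OPT$ under our noise model the \emph{noisy consistency} of an algorithm. With perfect predictions, the consistency $1+\lambda$ of \bed\ improves without limit as $\lambda\to0$. With noisy ones there is a floor.

\begin{corollary}\label{cor:ratio}
Fix $M\ge2$, $s>0$, $r\ge0$, and $\beta,d^{\min}\in(0,1)$, and let demands be reals in $[d^{\min},1]$. The optimal noisy consistency is $1+\Theta(\ln\ln T/\ln T)$. Moreover, run \bed\ on each layer $y$, predicting $\sigma(y)>1$ exactly when $y<\hat y$. For every $\lambda\in(0,1)$, this algorithm is $(1+(1-\beta)/\lambda)$-robust and has noisy consistency at most $1+\lambda+O(\ln\ln T/\ln T)$, uniformly in $\lambda$.
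\end{corollary}
\begin{proof}
We have $\beta p_gTd^{\min}\le\OPT\le p_gT$ and $p_gT=p_mM/(1-\beta)$, so $\OPT=\Theta(p_m)$.

For the lower bound, take the hard inputs of Theorem~\ref{thm:lower} for noise $s/(1-d^{\min})$, and map the demands affinely onto $[d^{\min},1]$. That proof charges individual layers, and the layers below $d^{\min}$ have nonnegative regret. It therefore still gives regret $\Omega(1/L)$.

Robustness follows from~\cite[Theorem~1]{lee} and Proposition~\ref{prop:layers}. For noisy consistency, take $\eta=1/10$, so that $W=O(1/L)$. Appendix~\ref{app:upper} shows that with probability $1-T^{-\Omega(1)}$, we have $\sigma(y)>1$ for all $y<\hat y$ and \eqref{eq:tail} holds. A layer below $\hat y$ costs at most $1+\lambda$. Any other layer costs at most $(1+\lambda)\sigma(y)$, and
\[
\int_{\hat y}^1(\sigma(y)-1)^+dy\le MW+O(1/L)=O(1/L).
\]
So $\ALG\le(1+\lambda)\OPT+O(p_m/L)$ on this event, and $\ALG=O(p_m)$ always. Choosing $\lambda=1/L$ matches the lower bound.
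\end{proof}

\section{Concluding Remarks and Future Directions}

Gaussian forecasts reveal about $L$ moments of the demand distribution, and this determines their worst-case value for peak-aware scheduling. Our results are asymptotic, and we make no numerical claim for a cycle of $720$ slots. For bounded $M$ we have the order of the regret but not its leading constant. Binding capacity, correlated errors, and the critical case $s^2\ln T=\Theta(1)$ remain open.

\appendix

\section{A Potential on Two Intervals}

Both proofs use the following function. For $0<a<b<1$, let $S=[0,a]\cup[b,1]$ and
\[
\psi(t)=\frac1\pi\sqrt{\frac{|t-b|}{t\,|t-a|\,(1-t)}}\quad(t\in S),\qquad
G(z)=\int_S\ln\frac{|z-t|}{|b-t|}\,\psi(t)\,dt .
\]
We write $\|P\|_J$ for the maximum of $|P|$ on $J$.

\begin{lemma}\label{lem:G}
The function $\psi$ is a probability density on $S$. We have $G=0$ on $[b,1]$, $G=-I(a,b)$ on $[0,a]$, and
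\[
G(x)=-\int_x^b\sqrt{\frac{b-t}{t-a}}\;\phi(t)\,dt\qquad(a\le x\le b).
\]
For every polynomial $P$ of degree at most $n$ and every $x\in(a,b)$,
\begin{equation}\label{eq:BW}
|P(x)|\le e^{nG(x)}\max\big\{e^{nI(a,b)}\|P\|_{[0,a]},\ \|P\|_{[b,1]}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $F(z)=(z(z-a))^{-1/2}\big((z-b)/(z-1)\big)^{1/2}$, with the branch that is analytic off $S$ and satisfies $F(z)\sim1/z$ at infinity. Its boundary value from above, in the interior of $S$, is $-i\pi\psi$. Cauchy's formula gives $F(z)=\int_S\psi(t)(z-t)^{-1}dt$, so $\int_S\psi=1$.

The function $G$ is continuous on $\mathbb C$ because $\psi^{3/2}$ is integrable. In the upper half-plane its horizontal derivative is $\operatorname{Re}F$. On the real line, $\operatorname{Re}F$ vanishes in the interior of $S$ and equals the displayed integrand on $(a,b)$. Together with $G(b)=0$, this gives the stated values.

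Finally, $\ln|P|-nG$ is subharmonic off $S$ and bounded above near infinity. By the maximum principle it is at most its maximum on $S$, which is \eqref{eq:BW}.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to use demands on the grid $\Gamma=\{0,1/N,\dots,1\}$, taking $N=\lceil\ln^2T\rceil$ if real demands are allowed. Fix $\eta\in(0,1/10]$. In this appendix $n=\lceil(1+\eta)L\rceil$. By \eqref{eq:L}, $N\ge4n^2/\eta$ for large $T$.

\subsection{Two measures with equal moments}

\begin{lemma}\label{lem:match}
Let $\eta\le a<b\le1-\eta$ and $\Delta=b-a\ge1/n$, and put $\varepsilon=2\exp(-\eta^{3/2}n\Delta)$. There are a point $x_0\in[b-2\eta\Delta,b-\eta\Delta]$ and nonnegative measures $\nu_0,\nu_1$ on $\Gamma$ such that:
\begin{enumerate}
\item their moments of orders $0,\dots,n$ agree, and their common mass is at most $\varepsilon e^{nI(a,b)}$;
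\item neither has mass in $(a,x_0)$;
\item $\nu_0([x_0,1])\le\varepsilon$ and $1\le\nu_1([x_0,1])\le1+\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\eta\Delta\ge1/N$, we can choose $x_0\in\Gamma$ in the stated interval. By Lemma~\ref{lem:G} and $\phi\ge2$,
\[
-G(x_0)\ge\tfrac43\Delta^{-1/2}(b-x_0)^{3/2}\ge\eta^{3/2}\Delta .
\]

Let $J$ be $[0,a]$ or $[b,1]$, and let $\deg P\le n$. Markov's inequality for polynomials gives $\|P'\|_J\le2n^2\|P\|_J/\eta$. Every point of $J$ is within $1/N$ of $J\cap\Gamma$, so $\|P\|_J\le2\|P\|_{J\cap\Gamma}$. With $I=I(a,b)$, inequality \eqref{eq:BW} now yields
\[
|P(x_0)|\le\varepsilon\max\big\{e^{nI}\|P\|_{[0,a]\cap\Gamma},\ \|P\|_{[b,1]\cap\Gamma}\big\}.
\]
By the Hahn--Banach theorem, there is a signed measure $\nu$ on $S\cap\Gamma$ with $\int P\,d\nu=P(x_0)$ for all such $P$ and
\[
e^{-nI}|\nu|([0,a])+|\nu|([b,1])\le\varepsilon .
\]
Take $\nu_0=\nu^+$ and $\nu_1=\delta_{x_0}+\nu^-$.
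\end{proof}

\subsection{Hiding the end of the busy period}

\begin{lemma}\label{lem:reduce}
Let $\pi_0,\pi_1$ be distributions on $\Gamma$ with equal moments up to order $n$ and $\pi_0(\{0\})\ge1/8$. Suppose that $\rho_i=M\pi_i((y,1])$ is constant for $y$ in an interval $J$, and that $\rho_0,\rho_1\le3$. For $\theta\in[0,1]$ and $z\in[0,1]\cup\{\infty\}$, define
\[
\loss(z,\theta)=\begin{cases}
1+\rho_1z-\min\{1,\ \rho_1\theta+\rho_0(1-\theta)\},&z\le\theta;\\
(\rho_1-1)^+,&\theta=1,\ z=\infty;\\
0,&\text{otherwise.}
\end{cases}
\]
Then for every random variable $\Theta\in[0,1]$,
\[
\Reg\ge|J|\,\Big(\inf_z\E\,\loss(z,\Theta)-o(1)\Big).
\]
\end{lemma}
\begin{proof}
Set $p(t)=p^{\min}$, so that $w(t)=1/k$. The price forecasts are then independent of the demands, and we count them among the algorithm's coins. Under the law $\mathbb P_\theta$, let the demands be independent, with distribution $\pi_1$ for $t\le\theta T$ and $\pi_0$ afterwards. Fix an algorithm and a layer $y\in J$. Put $z=\tau_y/T$, with $\tau_y$ as in Proposition~\ref{prop:layers}.

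(i) \emph{The layer's regret is at least $\loss(z,\theta)$, up to a small error.}
Consider the sums $k^{-1}\sum_{t\le j}\ind[d(t)>y]$. Their mean is $\rho_1j/T$ for $j\le\theta T$, and $\rho_1\theta+\rho_0(1-\theta)+O(1/T)$ for $j=T$. The variance of the last sum is at most $3/k$. By Doob's maximal inequality, the largest deviation of any of the sums from its mean has expectation $O(k^{-1/2})$. In the first two cases of the definition, the layer's regret differs from $\loss(z,\theta)$ by at most twice this deviation plus $O(1/T)$. In the third case it is nonnegative. So its expectation is at least $\E_\theta\loss(z,\theta)-o(1)$.

(ii) \emph{The forecasts hide $\theta$.}
Let $\varphi_s$ be the $N(0,s^2)$ density, and let $f_i=\pi_i*\varphi_s$. The generating function of the Hermite polynomials gives
\[
f_i(x)=\varphi_s(x)\sum_{j\ge0}\frac{\mathrm{He}_j(x/s)}{s^j\,j!}\int t^j\,d\pi_i(t).
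\]
We have $f_0\ge\varphi_s/8$, and all moments lie in $[0,1]$. Orthogonality and \eqref{eq:L} give
\[
\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le8\sum_{j>n}\frac1{s^{2j}j!}\le16\Big(\frac e{s^2n}\Big)^n=T^{-1-\eta+o(1)} .
\]
Hence, for every $j\le T$, the $j$-fold products of $f_0$ and $f_1$ are within total variation distance $\sqrt{(1+\chi^2)^T-1}=o(1)$.

For $\theta<1$, the value $\loss(z,\theta)\in[0,4]$ is determined by the coins, all the forecasts, and the demands in slots $t\le\theta T$. The laws of these data under $\mathbb P_\theta$ and $\mathbb P_1$ differ only in the forecasts for $t>\theta T$. Those forecasts are independent of the rest, with density $f_0$ in one case and $f_1$ in the other. Therefore
\[
\E_\theta\loss(z,\theta)\ge\E_1\loss(z,\theta)-o(1),
\]
and this is trivial for $\theta=1$.

All errors are uniform in $\theta$, $y$, and the algorithm. The law of $z$ under $\mathbb P_1$ does not depend on $\theta$. Averaging over $\Theta$ thus shows that each layer in $J$ has expected regret at least $\inf_z\E\,\loss(z,\Theta)-o(1)$. The other layers have nonnegative regret. Integrate over $y$ and apply Proposition~\ref{prop:layers}.
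\end{proof}

\subsection{The sharp bound for large $M$}

Let $c=\ln M/n$. Take a near-maximizer in \eqref{eq:g} and contract it toward $1/2$ by the factor $1-2\eta$. This gives $\eta\le a<b\le1-\eta$ with
\[
e^{nI(a,b)}\le M,\qquad \Delta\ge(1-3\eta)g(c).
\]
By \eqref{eq:gprop}, $n\Delta=\Omega(\min\{n,\ln M\})$. So there is $M_0(\eta)$ such that, for $M\ge M_0(\eta)$ and large $T$, Lemma~\ref{lem:match} applies with $\varepsilon\le\eta$.

The measure $2\nu_i/M$ has mass at most $2\eta$. Complete it to a distribution $\pi_i$ by adding mass at $0$. Lemma~\ref{lem:reduce} applies with $J=(a,x_0)$, $\rho_0\le2\eta$, and $2\le\rho_1\le2+2\eta$. Replacing $(\rho_0,\rho_1)$ by $(0,2)$ changes the loss by $O(\eta)$.

Let $Y$ be exponential with mean $1$. Put $\Theta=Y/2$ if $Y<1$, and $\Theta=1$ otherwise. For $(\rho_0,\rho_1)=(0,2)$ and $x=2z\le1$, the expected loss is
\[
\int_x^1(1+x-t)e^{-t}\,dt+\frac xe=\Big[(t-x)e^{-t}\Big]_x^1+\frac xe=\frac1e .
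\]
It is $x/e$ for $1<x\le2$, and $1/e$ for $z=\infty$. Since $|J|\ge(1-2\eta)\Delta$ and $g(c)\ge(L/n)\,g(\ln M/L)$, we obtain
\begin{equation}\label{eq:large}
\Reg\ge\frac{1-O(\eta)}e\;g\!\left(\frac{\ln M}L\right)\qquad\text{for $M\ge M_0(\eta)$ and large $T$.}
\end{equation}
As $\eta$ is arbitrary, this proves the second claim of the theorem.

\subsection{A bound for every $M\ge2$}

Take $\eta=1/10$, $a=1/2$, and $b=1/2+K/n$, where the absolute constant $K\ge1$ makes $\varepsilon\le1/2$ in Lemma~\ref{lem:match}. For large $T$ we have $nI(a,b)\le4K$. With $h=e^{-4K}$, the measures $h\nu_i$ then have mass at most $1/2$. Put
\[
\gamma=\tfrac h4\big(\nu_1([x_0,1])-\nu_0([x_0,1])\big)\in[\tfrac h8,\tfrac18],\qquad
\omega=1+\gamma-h\nu_1([x_0,1])\in[0,\tfrac98].
\]
The measure $(h\nu_i+\omega\delta_1)/M$ has mass at most $13/16$. Complete it to $\pi_i$ by adding mass at $0$. On $J=(a,x_0)$ we get $\rho_1=1+\gamma$ and $\rho_0=1-3\gamma$.

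Let $\Theta$ be uniform on $\{1/2,1\}$. If $z\le1/2$, then $\loss(z,1/2)\ge\gamma$. If $z>1/2$, then $\loss(z,1)\ge\gamma$. Lemma~\ref{lem:reduce} gives
\[
\Reg\ge\frac{0.8K}n\Big(\frac\gamma2-o(1)\Big)=\Omega(1/L).
\]
Now fix a sufficiently small absolute $\eta$ in \eqref{eq:large}. Use \eqref{eq:large} when $M\ge M_0(\eta)$, and the last bound otherwise. This proves the first claim. \qed

\section{Detailed Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{A steep monotone polynomial}

\begin{lemma}\label{lem:step}
For each $\eta\in(0,1/10]$ there are $\kappa,\Lambda>0$ with the following property. Let $0\le y_0<y\le1$, $c>0$, and an integer $n$ satisfy
\[
n(y-y_0)\ge\Lambda,\qquad(1-3\eta)(y-y_0)>g(c).
\]
Then $\xi:=e^{-\kappa n(y-y_0)}\le1/2$, and there is a nondecreasing polynomial $P$ of degree at most $n$ with
\[
P(0)=0,\qquad P(y_0)\le\xi\,e^{-(1-\eta)nc},\qquad P(y)\ge1-\xi,\qquad P(1)=1 .
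\]
\end{lemma}
\begin{proof}
Map $[0,1]$ affinely onto $[\eta,1-\eta]$, and let $a$ and $y'$ be the images of $y_0$ and $y$. We construct $P$ in these coordinates. Put
\[
\Delta=(1-3\eta)(y-y_0),\qquad b=a+\Delta,\qquad m=\lceil(1-\eta)n/2\rceil,\qquad X=m\Delta,\qquad x_0=b-1/m .
\]
Then $y'-b\ge\eta\Delta$, and $I(a,b)>c$ by the definition of $g$. The quantities $X$ and $n(y-y_0)$ agree up to absolute factors. By choosing $\Lambda$ large, we may take $X$, and hence $m\ge X$, as large as needed. In particular $x_0\ge(a+b)/2$. Below, $A$ denotes positive constants that depend only on $\eta$ and may change from line to line.

(i) \emph{Discretizing the potential.}
Traverse $[b,1]$ and then $[0,a]$, each from left to right. For $u\in[0,m]$, let $t(u)$ be the first point at which $\psi$-mass $u/m$ has been passed. Define
\[
R(x)=\prod_{j=1}^{m-1}\frac{x-t(j)}{x_0-t(j)},\qquad
h_x(u)=\ln\Big|1-\frac{x-x_0}{t(u)-x_0}\Big| .
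\]
Then
\[
\ln|R(x)|=\sum_{j=1}^{m-1}h_x(j),\qquad\int_0^mh_x(u)\,du=m\big(G(x)-G(x_0)\big).
\]
The order of traversal makes $1/(t(u)-x_0)$ decreasing in $u$. So the expression inside the absolute value in $h_x$ is monotone in $u$.

For $x\in[x_0,b)$, that expression is positive, nondecreasing, and at most $2$. Since $G$ increases on $(a,b)$,
\begin{equation}\label{eq:Rlow}
\ln|R(x)|\ge\int_0^{m-1}h_x\ge m\big(G(x)-G(x_0)\big)-\ln2\ge-\ln2\qquad(x_0\le x<b).
\end{equation}

Now let $x\in S\cap[\eta,1-\eta]$. The function $h_x$ is nonincreasing up to a point of some cell $[i,i+1]$ and nondecreasing after it. Bound $h_x(j)$ by $\int_{j-1}^jh_x$ for $j\le i$, and by $\int_j^{j+1}h_x$ for $j>i$. This gives
\[
\ln|R(x)|\le m\big(G(x)-G(x_0)\big)-\int_i^{i+1}h_x .
\]
Lemma~\ref{lem:G} gives $-mG(x_0)\le A$. For the last term, write $t=t(u)$ and use
\[
-h_x(u)\le\ln\Big(1+\frac{|x-x_0|}{|x-t|}\Big)\le\ln(1+m|x-x_0|)+\ln^+\frac1{m|x-t|} .
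\]
If $|t-x|\le1/m\le\eta/2$, then $\psi(t)\le A(1+\sqrt{\Delta/|t-a|})$. Substituting $t=x+v/m$, we get
\[
\int_0^m\ln^+\frac1{m|x-t(u)|}\,du\le A\int_{-1}^1\ln\frac1{|v|}\left(1+\sqrt{\frac X{|v+m(x-a)|}}\right)dv\le A\sqrt X .
\]
The last step is uniform in $x$, by H\"older's inequality. Therefore
\begin{equation}\label{eq:Rup}
|R(x)|\le(1+m|x-x_0|)\,e^{mG(x)+A\sqrt X}\qquad(x\in S\cap[\eta,1-\eta]).
\end{equation}

(ii) \emph{Localizing near $b$.}
Let $l$ be the least odd integer with $l\ge e/(\eta\Delta)$, so that $l\le3/(\eta\Delta)$. The function
\[
D(v)=\frac{\sin(l\arcsin v)}{lv}
\]
is a polynomial of degree $l-1$. It satisfies $|D(v)|\le1/(l|v|)$ on $[-1,1]$, and $D(v)\ge1-(lv)^2$ for $l|v|\le1$. Put $q=\lfloor\eta n/(2l)\rfloor$, so that $X/A\le q\le AX$, and define
\[
Q(x)=R(x)^2D(x-b)^{2q}\ge0 .
\]
Its degree is at most $2(m-1)+2q(l-1)\le n-1$.

On $[x_0,b]$ we have $D(x-b)^{2q}\ge1-2q(l/m)^2\ge1-A/X\ge1/2$. With \eqref{eq:Rlow}, this gives
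\[
Z:=\int_\eta^{1-\eta}Q\ge\frac1{8m}.
\]

On $[\eta,a]\cup[y',1-\eta]$ we have $l|x-b|\ge e$. Since $m/l\le X$, we also have $1+m|x-x_0|\le AX\,l|x-b|$ there. By \eqref{eq:Rup},
\[
Q(x)\le AX^2e^{A\sqrt X}\,e^{2mG(x)}\,(l|x-b|)^{2-2q}.
\]
On each of the two intervals, the last factor has integral at most $e^{3-2q}/l$. Moreover, $G=-I(a,b)$ on the first interval and $G=0$ on the second. Thus
\[
\frac1Z\int_\eta^aQ\le\xi'e^{-2mI(a,b)},\qquad\frac1Z\int_{y'}^{1-\eta}Q\le\xi',\qquad\text{where }\xi'=AX^3e^{A\sqrt X-2q}.
\]
Since $q\ge X/A$, we can choose $\kappa$ small and then $\Lambda$ large so that $\xi'\le\xi\le1/2$. Also $2mI(a,b)\ge(1-\eta)nc$. The polynomial $Z^{-1}\int_\eta^xQ$, written in the original coordinate, has all the required properties.
\end{proof}

\subsection{The regret of \med}

\begin{lemma}\label{lem:hedge}
A hedged layer has expected regret at most $1/e$.
\end{lemma}
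\begin{proof}
Write $\sigma=\sigma(y)$. The layer costs $\sigma$ if $\sigma\le\zeta$, and at most $1+\zeta$ otherwise. For $\sigma>1$, the expected regret is at most $\E\zeta=1/e$. For $\sigma\le1$, it is at most
\[
\frac{1-\sigma}e+\int_0^\sigma(1+x-\sigma)e^{x-1}\,dx=\frac1e .\qedhere
\]
\end{proof}

Return to the parameters $n$ and $W$ of \med. By \eqref{eq:gprop},
\[
W\le(1+O(\eta))\,g(\ln M/L)+O_\eta(1/L).
\]
It therefore suffices to bound the regret by $W/e+O_\eta(1/L)$. If $W\ge1$, Lemma~\ref{lem:hedge} does so. Assume $W<1$. Since $g(c)\to1$ as $c\to\infty$, this forces $\ln M=O_\eta(n)$, and so $M=T^{o(1)}$.

(i) \emph{The true measure is a candidate with high probability.}
For $x\in[0,1]$ and a standard Gaussian $Z$,
\[
s^j\,\mathrm{He}_j(x/s+Z)=\sum_{i=0}^j\binom jix^{j-i}s^i\,\mathrm{He}_i(Z).
\]
This has mean $x^j$ and second moment at most $\sum_i\binom ji^2s^{2i}i!\le(1+js^2)^j$. The price errors are independent of the demand errors, so $\hat\mu_j$ is unbiased for the $j$th moment of $\mu$. For $j\le n$, \eqref{eq:L} gives
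\[
\operatorname{Var}\hat\mu_j\le\frac{M^2}T(1+r^2)(1+ns^2)^n\le T^{-\eta+o(1)} .
\]
By Chebyshev's inequality and a union bound, $\mu$ fails to be a candidate with probability at most $T^{-\eta/2+o(1)}$. The regret never exceeds $1+M$, so this event contributes $o(1/L)$. Assume from now on that $\mu$ is a candidate.

(ii) \emph{Low and middle layers.}
By the minimality of $\hat y$, we have $\sigma(y)>1$ for all $y<\hat y$. These layers have no regret. Since $\zeta$ is independent of the forecasts, the hedged layers contribute at most $W/e$.

(iii) \emph{High layers.}
Let $\mu'$ be a candidate with $\mu'((\hat y,1])\le1$. For $y\in[\hat y+W,1]$, apply Lemma~\ref{lem:step} with $y_0=\hat y$ and $c=\ln M/((1-\eta)n)$. It gives a polynomial $P$ with $P(\hat y)\le\xi/M$ and $P(y)\ge1-\xi$.

A polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ is $e^{O(n)}$ on the unit circle, by the Bernstein--Walsh inequality. By Cauchy's estimates, the absolute values of its coefficients sum to $e^{O(n)}=T^{o(1)}$. The moments of $\mu$ and $\mu'$ up to order $n$ differ by at most $2T^{-\eta/4}$. Hence, for large $T$,
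\[
(1-\xi)\,\sigma(y)\le\int P\,d\mu\le\int P\,d\mu'+T^{-\eta/5}\le MP(\hat y)+1+T^{-\eta/5}\le1+\xi+T^{-\eta/5}.
\]
As $\xi\le1/2$, it follows that $\sigma(y)-1\le4e^{-\kappa n(y-\hat y)}+2T^{-\eta/5}$. The total regret of the high layers is therefore
\begin{equation}\label{eq:tail}
\int_{[\hat y+W,\,1]}(\sigma(y)-1)^+\,dy\le\frac4{\kappa n}+2T^{-\eta/5}=O_\eta(1/L).
\end{equation}

Adding the three parts proves the bound for \med. By \eqref{eq:gprop}, $L\,g(\ln M/L)=\Theta(\min\{L,\ln M\})$. This is bounded away from zero for $M\ge2$, and it tends to infinity if $M\to\infty$. The statements about $\Reg$ now follow from Theorem~\ref{thm:lower}, by taking $\eta=1/10$ for the first and letting $\eta\to0$ after $T\to\infty$ for the second. \qed

\end{document}
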